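# Least Squares Realization as a Standard Eigenvalue Problem of Minimal Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the least squares (LS) realization of an autonomous single-output linear time-invariant model of order $n$ from $N>2n$ samples. Lagauw, Vanpoucke and De Moor showed that the minimizers are among the eigentuples of a cubic rectangular multiparameter eigenvalue problem (MEP), and left open whether these are finite in number. We prove that, for every data sequence whose Hankel matrix with $n+1$ columns has rank at least $n$, the MEP has exactly $D=\sum_{j=0}^n3^j\binom{N-2n-1+j}{j}$ eigentuples, counted with multiplicity and including those at infinity. Our main result replaces the MEP by commuting $D\times D$ matrices whose entries are fixed polynomials of degree at most $n$ in the data. For every real sequence that satisfies the rank condition, their real joint eigenvalues of least norm are exactly the optimal misfits, provided that poles at infinity are admitted. For generic real data, the optimal cost is the smallest real eigenvalue of one $D\times D$ matrix that is polynomial in the data. No smaller matrix with entries rational in the data has the optimal cost as an eigenvalue on an open set of data.

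*Key words:* Least squares realization; Multiparameter eigenvalue problem; Commuting matrices; Global optimization.

## 1 Introduction

This paper strengthens the main theorem of [12] on the exact solution of the *least squares (LS) realization problem*. We determine the spectrum of the eigenvalue problem proposed there for all data of sufficient rank, and reduce it to a standard eigenvalue problem by a construction that is independent of the data.

### 1.1 Problem formulation

Fix a model order $n\ge1$ and a length $N>2n$, and put $m=N-2n$. A sequence $\hat y=[\hat y_0\ \cdots\ \hat y_{N-1}]^{\mathsf T}$ is *model-compliant* for the parameters $a=[a_n\ \cdots\ a_1\ a_0]^{\mathsf T}$ if

$$a_0\hat y_{k+n}+a_1\hat y_{k+n-1}+\dots+a_n\hat y_k=0,\qquad k=0,\dots,N-n-1.\tag{1}$$

For given data $y\in\mathbb R^N$, the LS realization problem asks for the smallest *misfit* $\tilde y=y-\hat y$:

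$$\underset{a\in\mathbb R^{n+1},\ \hat y\in\mathbb R^N}{\text{minimize}}\ \|y-\hat y\|_2^2\quad\text{subject to (1) and } a_0=1.\tag{2}$$

The infimum in (2) need not be attained (Example 1). We therefore also consider the *closed problem*, in which $a_0=1$ is relaxed to $a\ne0$. Models with $a_0=0$ have a pole at infinity. As shown in Section 3, the closed problem always has a solution and has the same infimum as (2). Up to scaling, the solutions of (2) are thus the solutions of the closed problem with $a_0\neq0$.

Let $Y=[y_{i+j}]$ be the $(N-n)\times(n+1)$ Hankel matrix of the data. In [12], $Y$ is assumed to have rank $n+1$; otherwise the closed problem is solved with zero misfit. We mostly need only $\operatorname{rank}Y\ge n$. Throughout,

$$D=D(N,n)=\sum_{j=0}^{n}3^j\binom{m+j-1}{j}.\tag{3}$$

### 1.2 Contributions and outline

Theorem 2 of [12] states that the real affine eigentuples of a cubic *multiparameter eigenvalue problem (MEP)* contain all local minimizers of (2). It does not bound their number, and finiteness for general $(N,n)$ is posed as an open problem in [12, Section 7]. Our results are the following.

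1. The homogenized MEP has finitely many eigentuples if and only if $\operatorname{rank}Y\ge n$. Their multiplicities then add up to $D$ (Theorem 1). For real data with $\operatorname{rank}Y=n+1$, the cost function has finitely many critical points, including those that the MEP omits (Corollary 1).
2. There are $D\times D$ matrices, polynomial of degree at most $n$ in $y$, that yield all eigentuples and all corresponding misfits whenever $\operatorname{rank}Y\ge n$. They have no spurious eigenvalues, and for real data they yield all solutions of the closed problem (Theorem 2). This is our main result.
3. For generic real data, the optimal cost is the smallest real eigenvalue of a single $D\times D$ matrix. The size $D$ is minimal among matrices that depend rationally on the data (Theorem 3).

Section 1.3 reviews earlier work, and Section 2 fixes two representations of the model. Section 3 derives the optimality conditions for the closed problem. Section 4 counts the eigentuples, and Section 5 constructs the standard eigenvalue problem. Sections 6 and 7 contain examples and conclusions.

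### 1.3 Background and literature overview

In practice, (2) is solved by local methods such as variable projection [6]. Its formulation as a rational minimization over a compact manifold appears in [18]. De Moor [3] expressed its critical points as eigentuples of an MEP, and [12] obtained a much smaller MEP from a finite-dimensional version of Walsh's theorem. Rectangular MEPs can be solved with block Macaulay matrices [19], operator determinants [9] or homotopy continuation [15]. For the MEP of [12], these methods perform their reduction or continuation anew for each data set.

The number of complex critical points for *generic* data is a Euclidean distance degree [4]. Ottaviani, Spaenlehauer and Sturmfels [14, Theorem 3.7] computed it for Hankel matrices and a *generic* weighted norm. Their formula is equivalent to (3), and they observed in examples that the unweighted norm gives the same value. The number $D$ is therefore not new. A generic count does not settle finiteness for given data, since special data can have infinitely many critical points [16]; see Remark 1.

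The closest recent work is that of Lagauw, Kayser and De Moor [11] on $\mathcal H_2$ model reduction. They show that a "bad locus" of the corresponding MEP is empty when the given model has simple poles, and count the eigentuples with the Thom–Porteous formula. Our count follows the same pattern. They also announce a companion paper, cited there as [KL26+], on Euclidean distance degrees of secant varieties of the rational normal curve and on the associated bad locus. That manuscript was not available to us. Lemma 2 below and the count for generic data may overlap with it, and we claim no priority for them. Our contribution concerns *all* data of rank at least $n$, and above all the matrices of Theorem 2.

Solving polynomial equations through multiplication matrices is classical [2, Chapter 2], and was applied to $\mathcal H_2$ reduction by one order in [7]. Our proof that one basis serves for all data uses the Koszul-complex method of Kempf, Lascoux and Weyman [20], which also underlies the determinantal formulas for square MEPs in [1]. The characteristic polynomial in Theorem 3 is the Euclidean distance polynomial studied in [13].

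## 2 Model Dynamics

In this section, all vectors may be complex. Transposes involve no conjugation.

### 2.1 Kernel representation

Let $T^a_K$ be the $K\times(K+n)$ banded Toeplitz matrix with $(T^a_Kv)_k=\sum_{i=0}^na_{n-i}v_{k+i}$. We abbreviate

$$T=T^a_{N-n},\qquad S=T^a_m .$$

Equation (1) reads $T\hat y=0$. If $\hat Y$ is the Hankel matrix of $\hat y$, of the same format as $Y$, then

$$T\hat y=\hat Ya,\qquad\text{and}\qquad T\hat y=0\ \Longrightarrow\ S\hat Y=0.\tag{4}$$

### 2.2 Polynomial representation

We identify $v\in\mathbb C^K$ with the binary form $\sum_kv_kz^kw^{K-1-k}$, and write $v^*(z,w)=v(w,z)$. In particular, $a=a_0z^n+\dots+a_nw^n$.

The matrix $(T^a_K)^{\mathsf T}$ represents multiplication by the form $a$. Hence $T^a_K$ has full row rank for $a\neq0$, and $T^{\mathsf T}S^{\mathsf T}g$ is the form $a^2g$.

For $v\in\mathbb C^N$, the entries of $Tv$ are the coefficients of $z^n,\dots,z^{N-1}$ in $a^*v$. Therefore

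$$Tv=0\iff a^*v=w^Np+z^Nq\ \text{ for some forms }p,q\text{ of degree }n-1.\tag{5}$$

## 3 Characterizing Optimality

Let $y$ and $a\ne0$ be real. The best model-compliant sequence is the orthogonal projection of $y$ onto $\ker T$:

$$\ell=(TT^{\mathsf T})^{-1}Ty,\qquad\tilde y=T^{\mathsf T}\ell,\qquad\hat y=y-\tilde y.$$

The cost $J(a)=\|\tilde y\|_2^2=y^{\mathsf T}T^{\mathsf T}(TT^{\mathsf T})^{-1}Ty$ is a smooth function on the compact space $\mathbb P^n(\mathbb R)$. It attains its minimum, which equals its infimum over the dense subset $a_0\neq0$.

The derivative of $J$ in a direction $e$ is $2\ell^{\mathsf T}T^e_{N-n}\hat y=2\ell^{\mathsf T}\hat Ye$. So $a$ is critical if and only if

$$\hat Y^{\mathsf T}\ell=0.\tag{6}$$

For $a_0=1$, the next lemma is due to [12]. We include a short proof that also covers $a_0=0$.

**Lemma 1.** *Let $y\in\mathbb R^N$ and $a\in\mathbb P^n(\mathbb R)$.*

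1. *If $a$ is a local minimizer of $J$, then its misfit is $T^{\mathsf T}S^{\mathsf T}g$ for some $g\in\mathbb R^m$.*
2. *If $T(y-T^{\mathsf T}S^{\mathsf T}g)=0$ for some $g\in\mathbb R^m$, then $a$ is a critical point of $J$ with misfit $T^{\mathsf T}S^{\mathsf T}g$.*

**PROOF.** For the first claim we may assume $\tilde y\ne0$. Suppose that $\dim\ker\hat Y\ge2$. The sequence $\hat y$ is compliant for every nonzero $a'\in\ker\hat Y$, so $J(a')\le J(a)$. For $a'$ near $a$, equality must hold. Then $\tilde y$ is also the misfit of $a'$, so the form $a'$ divides $\tilde y$. This is impossible, because a nonzero binary form has finitely many divisors up to scaling.

Hence $\operatorname{rank}\hat Y=n$, and the left null space of $\hat Y$ has dimension $m$. By (4), it is spanned by the rows of $S$. Now (6) gives $\ell=S^{\mathsf T}g$.

In the second claim, the hypothesis gives $\ell=S^{\mathsf T}g$, and (6) follows from (4). ∎

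**Example 1.** Let $N=3$, $n=1$ and $y=[1\ 0\ 2]^{\mathsf T}$, so that $Y$ has full rank. In terms of the pole $\lambda=-a_1/a_0$,

$$J=1+\frac{3}{1+\lambda^2+\lambda^4}.$$

Problem (2) has no solution. The closed problem is solved by $a_0=0$, with misfit $[1\ 0\ 0]^{\mathsf T}$.

## 4 Multiparameter Eigenvalue Problem

Define

$$G(a)=TT^{\mathsf T}S^{\mathsf T},\qquad\mathcal M(a)=\begin{bmatrix}Ty&G(a)\end{bmatrix}.\tag{7}$$

The matrix $\mathcal M(a)$ has $m+n$ rows and $m+1$ columns. Its first column is linear in $a$ and the others are cubic.

An *eigentuple* is a point $a\in\mathbb P^n=\mathbb P^n(\mathbb C)$ at which $\mathcal M(a)$ loses column rank. It is *affine* if $a_0\ne0$; setting $a_0=1$ gives the MEP of [12]. Let $Z_y\subset\mathbb P^n$ be the scheme defined by the maximal minors of $\mathcal M$. The *multiplicity* $\mu(a)$ of an isolated eigentuple is the vector space dimension of the local ring of $Z_y$ at $a$.

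### 4.1 Filtering three times

For real $a\neq0$, the matrix $G(a)$ has full column rank because $TT^{\mathsf T}$ is positive definite. For complex $a$, the matrix $TT^{\mathsf T}$ can be singular, but the conclusion survives. The proof ends with a Wronskian argument, as in the Mason–Stothers theorem [17].

**Lemma 2 (Triple FIR filter).** *The matrix $G(a)$ has rank $m$ for every nonzero $a\in\mathbb C^{n+1}$.*

**PROOF.** Suppose that $G(a)g=0$ with $g\ne0$. By (5),

$$\varphi:=a^*a^2g=w^Np+z^Nq\neq0,\qquad\deg p=\deg q=n-1.$$

*Step 1: symmetry.* We have $\varphi^*=z^Np^*+w^Nq^*$, and therefore

$$p^*\varphi-q\varphi^*=w^N(pp^*-qq^*),\qquad p\varphi^*-q^*\varphi=z^N(pp^*-qq^*).$$

The form $aa^*$ divides $\varphi$ and $\varphi^*$. Since $z$ and $w$ are coprime, it divides $pp^*-qq^*$. Comparing the degrees $2n$ and $2n-2$ gives $pp^*=qq^*$. In particular, both $p$ and $q$ are nonzero.

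Write $p=dp_1$ and $q=dq_1$ with $p_1,q_1$ coprime, and put $\varphi_1=w^Np_1+z^Nq_1$. From $p_1p_1^*=q_1q_1^*$ we get $q_1^*=\varepsilon p_1$ for a constant $\varepsilon$, and then $\varepsilon^2=1$. Thus $\varphi_1^*=\varepsilon\varphi_1$, and

$$d\varphi_1=a^2a^*g,\qquad\varepsilon d^*\varphi_1=a(a^*)^2g^*.\tag{8}$$

*Step 2: a Wronskian.* Let $\theta=z\partial_z-w\partial_w$, $U=w^Np_1$ and $V=z^Nq_1$. Then

$$U\theta V-V\theta U=z^Nw^N\omega,\qquad\omega=2Np_1q_1+p_1\theta q_1-q_1\theta p_1.$$

The left-hand side equals both $U\theta\varphi_1-\varphi_1\theta U$ and $\varphi_1\theta V-V\theta\varphi_1$. Cancelling $w^N$ in the first expression and $z^N$ in the second shows that $z^N\omega$ and $w^N\omega$ lie in the ideal $(\varphi_1,\theta\varphi_1)$. A derivation lowers the multiplicity of a factor by at most one, so

$$\operatorname{ord}_x\omega\ge\operatorname{ord}_x\varphi_1-1\qquad\text{for all }x\in\mathbb P^1.\tag{9}$$

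*Step 3: counting zeros.* At a zero $x$ of $a$, the first identity in (8) gives $\operatorname{ord}_x(d\varphi_1)\ge\operatorname{ord}_x(aa^*)+1$. By (9), $\operatorname{ord}_x(d\omega)\ge\operatorname{ord}_x(aa^*)$. At a zero of $a^*$, the second identity gives the same bound for $d^*\omega$.

Hence $aa^*$ divides $dd^*\omega$, which has degree $2n-2$. This forces $\omega=0$. Then $V/U$, a rational function of $z/w$, is constant. So $z^N$ divides the nonzero form $p_1$, whose degree is less than $N$. This is a contradiction. ∎

### 4.2 Number of eigentuples

By Lemma 2, $a$ is an eigentuple if and only if there is a $g\in\mathbb C^m$ with

$$f(a,g):=Ty-G(a)g=0,\tag{10}$$

and this $g$ is unique. We call $\tilde y(a)=T^{\mathsf T}S^{\mathsf T}g$ the misfit of the eigentuple. It does not depend on the scaling of $a$. For real $y$ and $a$, it is the misfit of Section 3, by Lemma 1.

Lemma 2 also gives an exact sequence of vector bundles on $\mathbb P^n$,

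$$0\to\mathcal O(-2)^m\xrightarrow{\ G\ }\mathcal O(1)^{m+n}\to Q\to0,\tag{11}$$

where $Q$ has rank $n$. The vector $Ty$ induces a section $s_y$ of $Q$.

Near any point, some $m\times m$ minor of $G$ is invertible. The corresponding $m$ equations in (10) express $g$ as a regular function of $a$. After substitution, the remaining $n$ equations are the components of $s_y$, and they generate the ideal of maximal minors of $\mathcal M$. Thus $Z_y$ is the zero scheme of $s_y$. It is also isomorphic to the scheme defined by (10), modulo the scaling $(a,g)\mapsto(\kappa a,\kappa^{-2}g)$.

**Theorem 1.** *Let $y\in\mathbb C^N$. The MEP (7) has finitely many eigentuples if and only if $\operatorname{rank}Y\ge n$. In that case, $\sum_a\mu(a)=D$.*

**PROOF.** Every nonzero $a\in\ker Y$ solves (10) with $g=0$. So there are infinitely many eigentuples if $\operatorname{rank}Y<n$.

Let $\operatorname{rank}Y\ge n$. The map $a\mapsto\tilde y(a)$ is regular on the projective scheme $Z_y$. It is therefore constant on each irreducible component, and takes finitely many values.

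A nonzero value $\tilde y$ arises from finitely many eigentuples, because the form $a^2$ divides $\tilde y$. The value zero arises only from $a\in\ker Y$, which gives at most one point of $\mathbb P^n$. Hence $Z_y$ is finite.

The length of a finite zero scheme of a section of $Q$ is the degree of $c_n(Q)$ [5, Proposition 14.1]. Let $\eta$ be the hyperplane class. By (11), $c(Q(-1))=(1-3\eta)^{-m}$, so

$$c_n(Q)=\sum_{j=0}^nc_j(Q(-1))\,\eta^{n-j}=D\eta^n.\qquad∎$$

**Example 1 (continued).** Here $\det\mathcal M(a)=-3a_0^3a_1$ and $D=4$. The only affine eigentuple is $a_1=0$, the global *maximizer* of $J$. The minimizer is a triple eigentuple at infinity.

**Remark 1.** Finiteness for all data depends on the norm. With weights $(1,2,1)$ on the squared misfits, $n=1$ and $y=[1\ 0\ 1]^{\mathsf T}$, every model has cost $1$, although $Y$ has full rank.

The MEP generally omits the critical points with $\operatorname{rank}\hat Y<n$ [12, Section 5]. These are finite in number as well.

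**Corollary 1.** *Let $y\in\mathbb R^N$ with $\operatorname{rank}Y=n+1$, and put $D(N,0)=1$. Then $J$ has at most*

$$\sum_{r=0}^n\binom{N-2r-1}{n-r}D(N,r)$$

*critical points on $\mathbb P^n(\mathbb R)$. At most $D$ of them are local minimizers, and these are strict.*

**PROOF.** We use Sylvester's theorem on Hankel kernels [10, Section 1.3]: if $N>2n$ and $\operatorname{rank}\hat Y=r\le n$, then there is a nonzero form $b$ of degree $r$ with $T^b_{N-r}\hat y=0$, and $\ker\hat Y$ consists of the multiples of $b$.

Let $a$ be critical with $\operatorname{rank}\hat Y=r$, and write $a=bc$. The rows of $T^b_{N-n-r}$ span the left null space of $\hat Y$. By (6), $\ell=bh$ for some form $h$, so $\tilde y=b^2ch$. Thus $b$ is an eigentuple of the MEP of order $r$, with $g=ch$. Since $\operatorname{rank}Y=n+1$, we have $g\neq0$.

The Hankel matrix of $y$ with $r+1$ columns has full column rank, since the multiples of a null vector would lie in $\ker Y$. By Theorem 1, there are at most $D(N,r)$ choices for $b$; for $r=0$, simply $b=1$. Each $b$ determines $g$, which has degree $N-2r-1$ and hence at most $\binom{N-2r-1}{n-r}$ divisors $c$ of degree $n-r$.

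Local minimizers are eigentuples by Lemma 1. A local minimizer that is an isolated critical point is strict. ∎

## 5 Standard Eigenvalue Problem

The following theorem is the main result. The products range over the eigentuples of (7), with one representative chosen for each.

**Theorem 2.** *For all $n\ge1$ and $N>2n$, there are $D\times D$ matrices*

$$\Delta_0(y),\dots,\Delta_n(y)\qquad\text{and}\qquad X_0(y),\dots,X_{N-1}(y),$$

*whose entries are polynomials in $y$ of degree at most $n$ with rational coefficients, such that the following holds for every $y\in\mathbb C^N$ with $\operatorname{rank}Y\ge n$.*

1. *There is a constant $c\ne0$, depending on $y$, such that for all $u\in\mathbb C^{n+1}$,*
$$\det\Big(\sum_iu_i\Delta_i(y)\Big)=c\prod_a\Big(\sum_iu_ia_i\Big)^{\mu(a)}.$$
2. *The matrices $X_k(y)$ commute, and their joint eigenvalues are the misfits $\tilde y(a)$. More precisely, for all $u\in\mathbb C^N$,*
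$$\det\Big(sI-\sum_ku_kX_k(y)\Big)=\prod_a\big(s-u^{\mathsf T}\tilde y(a)\big)^{\mu(a)}.$$
3. *If $y$ is real, then every local minimizer of $J$ is one of these eigentuples. The optimal misfits of the closed problem are exactly the real joint eigenvalues of least norm.*

The proof is given in Section 5.2. The difficulty is that a basis of the quotient by a polynomial system normally changes when the coefficients are specialized. We show that, in a suitable range of degrees, one basis works for all data with $\operatorname{rank}Y\geq n$.

### 5.1 A basis that does not depend on the data

Give each $a_i$ weight $1$ and each entry of $g$ weight $-2$. Let $P_t$ be the space of polynomials in $(a,g)$ that are homogeneous of weight $t$. Let $P_{t,j}\subset P_t$ be the subspace of those that have degree $j$ in $g$, and hence degree $t+2j$ in $a$. The $m+n$ entries $f_i$ of (10) lie in $P_1$. Define

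$$V_t(y)=P_t\Big/\sum_if_iP_{t-1},\qquad W_{t,j}=P_{t,j}\Big/\sum_i(Gg)_iP_{t-1,j-1},$$

with $P_{t-1,-1}=0$. The spaces $W_{t,j}$ do not involve $y$.

We use Serre duality and two standard facts on $\mathbb P^n$ [8, Chapter III].

**(C1)** For $i>0$, $H^i(\mathcal O(d))=0$ unless $i=n$ and $d\le-n-1$.

**(C2)** Let $\cdots\to K_1\to K_0\to\mathcal C\to0$ be an exact sequence of finite length, in which each $K_k$ is a direct sum of sheaves $\mathcal O(d)$. If $d\ge-n$ for all summands of $K_n$ and $K_{n+1}$, then $H^0(\mathcal C)$ is the cokernel of $H^0(K_1)\to H^0(K_0)$.

To obtain (C2), split the sequence into short exact sequences. The conclusion then follows from $H^k(K_k)=H^k(K_{k+1})=0$ for all $k\ge1$, which holds by (C1).

**Lemma 3.** *If $\operatorname{rank}Y\ge n$ and $t\ge1$, then restriction to $Z_y$ is an isomorphism $V_t(y)\to H^0(Z_y,\mathcal O(t))$. In particular, $\dim V_t(y)=D$.*

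**PROOF.** Let $\pi:\mathcal T\to\mathbb P^n$ be the total space of $\mathcal O(-2)^m$. Its points are the pairs $(a,g)$ with $a\ne0$, modulo scaling. It is smooth of dimension $m+n$, and

$$\pi_*\pi^*\mathcal O(t)=\bigoplus_{j\ge0}\mathcal O(t+2j)\otimes\mathbb C[g]_j,\qquad H^0(\mathcal T,\pi^*\mathcal O(t))=P_t.$$

By Theorem 1, the $m+n$ equations $f_i$ define a finite subscheme $Z_y$ of $\mathcal T$. Their Koszul complex is therefore a resolution of $\mathcal O_{Z_y}(t)$, with $k$th term a sum of copies of $\pi^*\mathcal O(t-k)$.

The map $\pi$ is affine, so the complex remains exact after applying $\pi_*$. Its $k$th term then has summands $\mathcal O(t-k+2j)$ with $j\ge0$. For $k\le n+1$, these twists are at least $-n$. Now apply (C2). ∎

**Lemma 4.** *Let $1\le t\le3m$. Then $W_{t,j}=0$ for $j>n$, and*

$$\sum_{j=0}^n\dim W_{t,j}=D.$$

*Moreover, $W_{3m,n}=0$.*

**PROOF.** Put $E=\mathcal O(-1)^{m+n}$, $H=\mathcal O(2)^m$ and $F=Q^\vee$. The dual of (11) is $0\to F\to E\to H\to0$. Hence $F$ has rank $n$, and $\Lambda^nF=\mathcal O(-3m-n)$.

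For each $j\geq0$ and each integer $t$, the exterior power of this locally split sequence gives the exact sequence

$$0\to\Lambda^jF(t)\to L_j\to\dots\to L_1\to L_0\to0,\qquad L_k=\Lambda^kE\otimes\operatorname{Sym}^{j-k}H\otimes\mathcal O(t).\tag{12}$$

Each $L_k$ is a sum of copies of $\mathcal O(t+2j-3k)$. On global sections, $L_1\to L_0$ is the map $(h_i)\mapsto\sum_ih_i(Gg)_i$ from $P_{t-1,j-1}^{\,m+n}$ to $P_{t,j}$. Its cokernel is $W_{t,j}$.

*Step 1: $j>n$.* Here $\Lambda^jF=0$, so the $L_k$ resolve the zero sheaf. For $k\le n+1$ and $t\ge1$, we have $t+2j-3k\ge t-n-1\ge-n$. By (C2), $W_{t,j}=0$.

*Step 2: vanishing above degree $j$.* Let $0\le j\le n$ and $t\ge j-n$. All twists in the $L_k$ are at least $t-j\ge-n$, so these sheaves have no higher cohomology. The complex $H^0(L_j)\to\dots\to H^0(L_0)$ thus computes the cohomology of $\Lambda^jF(t)$:

$$H^j(\Lambda^jF(t))=W_{t,j},\qquad H^i(\Lambda^jF(t))=0\quad(i>j).\tag{13}$$

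For $j=n$, the vanishing statement holds for every $t$ by dimension. Hence it holds for all $0\le j\le n$ and all $t\ge-1$.

*Step 3: vanishing below degree $j$.* We have $(\Lambda^jF)^\vee=\Lambda^{n-j}F(3m+n)$. Serre duality gives

$$H^i(\Lambda^jF(t))^\vee\cong H^{n-i}\big(\Lambda^{n-j}F(3m-1-t)\big).$$

If $t\le3m$ and $i<j$, the right-hand side vanishes by Step 2. For $1\le t\le3m$, the Euler characteristic is therefore

$$\chi(\Lambda^jF(t))=(-1)^j\dim W_{t,j}.$$

*Step 4: summation.* Choose any $y$ with $\operatorname{rank}Y\ge n$, for instance the unit impulse at time $n-1$. By Theorem 1, the section $s_y$ has finitely many zeros. Its Koszul complex, with terms $\Lambda^jF$, thus resolves $\mathcal O_{Z_y}$. Consequently,

$$D=\chi(\mathcal O_{Z_y}(t))=\sum_{j=0}^n(-1)^j\chi(\Lambda^jF(t))=\sum_{j=0}^n\dim W_{t,j}.$$

Finally, (13) gives $W_{3m,n}=H^n(\mathcal O(-n))=0$. ∎

### 5.2 Construction of the matrices

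Let $t\in\{3m-1,3m\}$; both values lie in the range of Lemma 4. By Gaussian elimination over $\mathbb Q$, choose monomials $\mathcal B_{t,j}\subset P_{t,j}$ that form a basis of $W_{t,j}$. Their union $\mathcal B_t$ over $j$ has $D$ elements.

The same elimination writes each monomial $\gamma\in P_{t,j}$ as

$$\gamma=\sum_{\beta\in\mathcal B_{t,j}}c_\beta\beta+\sum_ih_i(Gg)_i,\qquad h_i\in P_{t-1,j-1},$$

with rational coefficients. Since $(Gg)_i=(Ty)_i-f_i$, we obtain the reduction rule

$$\gamma\equiv\sum_{\beta\in\mathcal B_{t,j}}c_\beta\beta+\sum_ih_i(Ty)_i\qquad\text{in }V_t(y).\tag{14}$$

The last sum lies in $P_{t,j-1}$, and its coefficients are linear in $y$. Repeating (14) expresses $\gamma$ in terms of $\mathcal B_t$, with coefficients in $\mathbb Q[y]$ of degree at most $j$. We call this coefficient vector the *normal form* of $\gamma$, and extend the definition linearly.

The matrices are now defined as follows.

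- The columns of $\Delta_i(y)$ are the normal forms of $a_i\beta$, for $\beta\in\mathcal B_{3m-1}$.
- The columns of $X_k(y)$ are the normal forms of $(T^{\mathsf T}S^{\mathsf T}g)_k\,\beta$, for $\beta\in\mathcal B_{3m}$.

**Proof of Theorem 2.** All products in this definition have weight $3m$. By Lemma 4, the elements of $\mathcal B_{3m-1}$ have degree at most $n$ in $g$, and those of $\mathcal B_{3m}$ have degree at most $n-1$. So all products have degree at most $n$ in $g$, and all matrix entries have degree at most $n$ in $y$.

Let $\operatorname{rank}Y\ge n$. By (14), the $D$ monomials of $\mathcal B_t$ span $V_t(y)$. By Lemma 3, they form a basis. Hence $\Delta_i(y)$ represents multiplication by $a_i$ from $V_{3m-1}(y)$ to $V_{3m}(y)$. Likewise, $X_k(y)$ represents multiplication by the function $\tilde y_k$ on $V_{3m}(y)$.

Choose a linear form $v(a)$ that vanishes at no eigentuple. By Lemma 3, division by $v^t$ identifies $V_t(y)$ with the algebra $\mathcal A=H^0(\mathcal O_{Z_y})$. This algebra is the product of the local rings of $Z_y$, which have dimensions $\mu(a)$. For $\psi\in\mathcal A$, multiplication by $\psi-\psi(a)$ is nilpotent on the factor at $a$. So multiplication by $\psi$ has characteristic polynomial

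$$\prod_a(s-\psi(a))^{\mu(a)}.\tag{15}$$

Multiplications commute, and the choice $\psi=u^{\mathsf T}\tilde y$ proves claim 2.

Write $\Delta_u=\sum_iu_i\Delta_i(y)$. The matrix $\Delta_v$ is invertible, and $\Delta_v^{-1}\Delta_u$ represents multiplication by $u(a)/v(a)$. Taking determinants proves claim 1.

Now let $y$ be real. By Lemma 1, every local minimizer of $J$ is an eigentuple, so every optimal misfit is a real joint eigenvalue. Conversely, let $\tilde y(a)$ be a real joint eigenvalue, where $a$ may be complex. The Hankel matrix of $\hat y=y-\tilde y(a)$ is real and has the null vector $a$. It therefore has a nonzero real null vector, so $\hat y$ is feasible for the closed problem. This proves claim 3. ∎

The proof also shows how to recover the models: the commuting matrices $\Delta_v^{-1}\Delta_i$ have the joint eigenvalues $a/v(a)$. One of the forms $v=\sum_i\kappa^ia_i$, $\kappa=0,\dots,nD$, is always admissible, since each eigentuple excludes at most $n$ values of $\kappa$.

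**Remark 2.** The eliminations are performed once for each $(N,n)$. For $t\le3m$ and $j\le n$,

$$\dim P_{t,j}\le\binom{3m+3n}{n}\binom{m+n-1}{n}\le e\,(3e)^n\binom{m+n-1}{n}^2<3D^2.$$

Here we used $(x/n)^n\le\binom xn\le(ex/n)^n$ and $D\ge3^n\binom{m+n-1}{n}$. Since also $N\le D$, the eliminations and the evaluation of the matrices at given data take a number of arithmetic operations polynomial in $D$. For fixed $n$, we have $D=O(N^n)$.

### 5.3 Minimality of the size

Consider the matrix $C(y)=\sum_kX_k(y)^2$. By (15), if $\operatorname{rank}Y\ge n$, its eigenvalues are the costs $\tilde y(a)^{\mathsf T}\tilde y(a)$ of the eigentuples.

**Theorem 3.** *Let $n\ge1$ and $N>2n$.*

1. *For all $y$ outside the zero set of some nonzero polynomial, the eigentuples are simple and affine, and $C(y)$ has $D$ distinct eigenvalues. For real such $y$, problem (2) has a unique solution, and its cost is the smallest real eigenvalue of $C(y)$.*
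2. *Let $B(y)$ be a square matrix of rational functions of $y$. If $\min J$ is an eigenvalue of $B(y)$ for all $y$ in a nonempty open subset of $\mathbb R^N$, then $B$ has at least $D$ rows.*

**PROOF.** Let $\mathcal Z$ be the set of triples $(a,\hat y,g)$ with $a\ne0$ and $T\hat y=0$, modulo scaling of $(a,g)$. It is a vector bundle of rank $n+m$ over $\mathbb P^n$, so it is smooth and irreducible of dimension $N$. The map

$$\Phi(a,\hat y,g)=\hat y+T^{\mathsf T}S^{\mathsf T}g$$

has the fibers $Z_y$, and is dominant by Theorem 1.

The closed subset of $\mathcal Z$ on which $a_0=0$ or $\operatorname{rank}\hat Y<n$ is proper: take $a=z^n$ and let $\hat y$ be the unit impulse at time $n-1$. Its image has dimension less than $N$. By generic smoothness [8, Corollary III.10.7], a generic fiber thus consists of $D$ simple affine eigentuples with $\operatorname{rank}\hat Y=n$. Locally, these form $D$ analytic branches in $y$.

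Along one branch, put $\sigma=\tilde y^{\mathsf T}\tilde y$. Differentiating $T\hat y=0$, and using that filters commute, gives

$$\tilde y^{\mathsf T}\mathrm d\hat y=g^{\mathsf T}ST\,\mathrm d\hat y=-g^{\mathsf T}S\,T^{\mathrm da}_{N-n}\hat y=-g^{\mathsf T}T^{\mathrm da}_m\,T\hat y=0.$$

Hence $\mathrm d\sigma=2\tilde y^{\mathsf T}\mathrm dy$. Two branches with the same function $\sigma$ would have the same $\tilde y$, the same $\hat y$, and therefore the same $a$. So the discriminant of $\rho(y,s)=\det(sI-C(y))$ is a nonzero polynomial in $y$.

For generic real $y$, conjugate eigentuples have conjugate costs, and the costs are distinct. A real eigenvalue of $C(y)$ therefore belongs to a real eigentuple. With Lemma 1, this proves claim 1.

Next, $\rho$ is irreducible. Suppose that $\rho=\rho_1\rho_2$, with both factors in $\mathbb C[y][s]$ monic of positive degree in $s$. The function $\rho(\Phi,\sigma)$ vanishes on the irreducible variety $\mathcal Z$, so one factor does, say $\rho_1(\Phi,\sigma)$. For generic $y$, the polynomial $\rho_1(y,\cdot)$ then has $D$ distinct roots, although its degree is less than $D$. This is a contradiction. By Gauss's lemma, $\rho$ is also irreducible over $\mathbb C(y)$.

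In claim 2, the polynomials $\rho$ and $\det(sI-B(y))$ share a root for all $y$ in an open subset of $\mathbb R^N$. Their resultant thus vanishes identically. Hence $\rho$ divides $\det(sI-B(y))$, which must have degree at least $D$. ∎

## 6 Numerical Examples

All computations in this section are exact.

**Example 2.** Let $N=3$ and $n=1$. Then

$$G(a)=\begin{bmatrix}a_1^3+2a_0^2a_1\\a_0^3+2a_0a_1^2\end{bmatrix},\qquad\mathcal B_3=\{a_0^3,\ a_0^2a_1,\ a_0a_1^2,\ a_1^3\}.$$

Put $p=2y_0-y_2$ and $q=2y_2-y_0$. The normal forms of $a_0^{5-k}a_1^kg$, for $k=0,\dots,5$, are the columns $R_0,\dots,R_5$ of

$$R=\frac13\begin{bmatrix}3y_2&2y_1&0&-y_1&0&2y_1\\-y_1&p&2y_1&q&-y_1&-2q\\-2p&-y_1&p&2y_1&q&-y_1\\2y_1&0&-y_1&0&2y_1&3y_0\end{bmatrix}.$$

Since $\tilde y=g\,[a_1^2\ \ 2a_0a_1\ \ a_0^2]^{\mathsf T}$, we get

$$X_0=[R_2\ R_3\ R_4\ R_5],\qquad X_1=2[R_1\ R_2\ R_3\ R_4],\qquad X_2=[R_0\ R_1\ R_2\ R_3].$$

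For the data of Example 1, these matrices are upper triangular. Their joint eigenvalues are $(0,0,2)$, once, and the optimal misfit $(1,0,0)$, three times.

For $y=[1\ 0\ 1]^{\mathsf T}$, the same formulas give $(0,0,1)$, $(1,0,0)$ and $(1,\pm2,1)/3$. The last two are the optimal misfits, with cost $2/3$.

**Example 3.** Let $N=5$ and $n=2$, so that $m=1$ and $D=13$. By Lemma 2, the entries of $G$ are three ternary cubics without a common projective zero. Their quotient ring therefore has Hilbert function $1,3,6,7,6,3,1$.

For $t=1,2,3$, the dimensions of $W_{t,0},W_{t,1},W_{t,2}$ are $(3,7,3)$, $(6,6,1)$ and $(10,3,0)$. Each triple adds up to $13$. For $t=4$ the sum is $16$, so the bound $t\le3m$ in Lemma 4 cannot be dropped.

**Example 4.** Formula (3) gives $D(4,1)=7$ and $D(16,2)=739$. These are the numbers of affine eigentuples found in Examples 1 and 2 of [12]. A generic cubic MEP of the same format has $3^n\binom{m+n}{n}$ eigentuples [9], that is, $9$ and $819$. For $(N,n)=(4,1)$, the bound of Corollary 1 is $10$. This equals the number of eigenvalues reported in [12] for the MEP of [3].

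## 7 Conclusions and Future Work

For all data with $\operatorname{rank}Y\ge n$, the MEP of [12] has exactly $D$ projective eigentuples, counted with multiplicity. This answers the finiteness question raised there. Under the same condition, the eigentuples and their misfits follow from fixed $D\times D$ matrices that are polynomial in the data. For real data, these matrices give the optimal cost and show whether (2) attains it. No smaller matrix that is rational in the data has the optimal cost as an eigenvalue on an open set of data.

The size $D$ is at least $3^n$, so the method remains limited to small model orders. We have not analyzed its accuracy in floating-point arithmetic, which depends on the chosen bases. We also do not know whether the degree bound $n$ on the entries is optimal for $n\geq2$, or for which weighted norms the analogue of Lemma 2 holds.
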